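# The ratio $k$ is optimal for partition-based covering of $k$-column-sparse matroids

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The covering number $\chi(M)$ of a matroid $M$ is the least number of independent sets whose union is the ground set. Kawano, Otachi and Yamazaki [7] approximate it in two stages. First they split the ground set into classes so that every set with at most one element from each class is independent. Then they repeatedly remove one element from each nonempty class. The number of sets produced is the size of the largest class.

If $M$ is represented by a *$k$-sparse* matrix (one with at most $k$ nonzero entries per column), their algorithm FMA finds classes of size at most $k\chi(M)$. We ask whether another first stage, with unlimited time and any number of classes, can do better. Let $\sigma(M)$ be the least possible size of the largest class.

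For graphic matroids, where $k=2$, the bound $\sigma\le 2\chi-1$ is tight [3]. For general $k$, the analysis of FMA is asymptotically tight on certain transversal matroids [4], but every transversal matroid has $\sigma=\chi$ [3]. The closest earlier lower bound for arbitrary partitions is due to Abdolazimi, Karlin, Klein and Oveis Gharan [1] (see also [8]). They obtain a ratio of about $k/8$ for the binary projective geometry of rank $k$. This example cannot give more than about $k/2$, and its covering number is exponential in $k$.

We show that the ratio $k$ cannot be improved.

* Let $k\ge3$ and let the characteristic of the field not divide $k$. For every sufficiently large $\chi$, some $k$-sparse matrix has covering number $\chi$ and $\sigma=k\chi$ (Theorem 3.7). Thus not even one independent set can be saved.
* Over every field, for all $k\ge2$ and $\chi\ge10$, some $k$-sparse matrix has covering number at most $\chi$ and $\sigma\ge k(\chi-3\sqrt\chi)$. For large $k$, covering number at most $3$ already allows $\sigma\ge k/3$ (Theorem 4.5).

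The first result comes from a Gallai-type theorem on monochromatic stars in complete hypergraphs (Theorem 3.6). The second shows that the ratio $(1-\varepsilon)k$ is forced at a covering number depending only on $\varepsilon$. We do not determine the exact worst case for small $\chi$.

## 2 Preliminaries

All matroids are loopless, and $\rho$ is the rank function. Given a coloring, a set is *rainbow* if its elements have distinct colors. A coloring of a matroid is *valid* if every rainbow set is independent, and its *size* is the size of its largest class. Thus $\sigma(M)$ is the minimum size of a valid coloring. Valid colorings are also called rainbow circuit-free colorings [2] or reductions to partition matroids [3].

We use the following results.

**Theorem 2.1** (Edmonds [5]) *$\chi(M)=\max_{X\ne\emptyset}\lceil |X|/\rho(X)\rceil$.*

**Theorem 2.2** ([7, Theorem 3.2], applied to a representing matrix) *If $M$ is represented by a $k$-sparse matrix, then $\sigma(M)\le k\chi(M)$.*

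The coloring in Theorem 2.2 is found by taking a nonzero row of minimum weight, making its support a class, deleting these columns, and repeating.

**Theorem 2.3** (Erdős and Rado [6]) *Fix $j$ and $R$. For every coloring of the $j$-subsets of a sufficiently large ordered set, there are an $R$-subset $W$ and a set $I\subseteq\{1,\dots,j\}$ with the following property. Two subsets $\{z_1<\dots<z_j\}$ and $\{z'_1<\dots<z'_j\}$ of $W$ have the same color if and only if $z_i=z'_i$ for all $i\in I$.*

## 3 An exact lower bound

In this section $k\ge3$ is fixed. An *edge* is a $k$-subset of a finite vertex set $V$, and the *star* of a vertex is the set of all edges containing it. We write disjoint unions by juxtaposition. A *square* consists of four edges
$$uY,\quad vY,\quad uY',\quad vY',$$
where $u\ne v$ and $Y,Y'$ are distinct $(k-1)$-subsets of $V-\{u,v\}$. The incidence vectors of a square are dependent over every field. Throughout, $c$ is a coloring of the edges with no rainbow square.

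### 3.1 Ladders

A color $\gamma$ *controls* a pair $uv$ if, whenever $c(uY)\ne c(vY)$, one of these two colors is $\gamma$. The first lemma rests on an observation also used in [1, Lemma 2.3].

**Lemma 3.1** *If three distinct two-element sets of the form $\{c(uY),c(vY)\}$ contain $\gamma$, then $\gamma$ controls $uv$.*

**Proof.** A two-element set of this form that avoids $\gamma$ is disjoint from one of the three. This gives a rainbow square. □

A *ladder* is an ordered set $W$ of vertices, together with distinct colors $c_w$ ($w\in W$), such that

1. $c(Z)=c_{\min Z}$ for every edge $Z\subseteq W$, and
2. $c_y$ controls $yy'$ for all $y<y'$ in $W$.

Every subset of a ladder is a ladder. Call a vertex set *generic* if no two disjoint edges inside it have the same color.

**Lemma 3.2** *For each $R$, every sufficiently large generic set contains a ladder of size $R$.*

**Proof.** Theorem 2.3 gives vertices $w_1<\dots<w_m$, where $m=4R+3k$, and an index set $I$. Genericity implies $I\ne\emptyset$.

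Suppose $I$ contains distinct indices $i,j$. Choose one vertex from each pair $\{w_{2h-1},w_{2h}\}$, $1\le h\le k$. Varying the choices in pairs $i$ and $j$ gives a rainbow square. Hence $I=\{i\}$. If $1<i<k$, then $u=w_1$, $v=w_m$ and two disjoint sets $Y,Y'$ between them give a rainbow square. After reversing the order if necessary, we have $i=1$. So $c(Z)=c_{\min Z}$ for distinct colors $c_w$.

Put $W=\{w_4,w_8,\dots,w_{4R}\}$, and let $y=w_{4j}<y'$ be in $W$. For $h=1,2,3$, let $Y$ consist of $w_{4j+h}$ and the last $k-2$ of the $m$ vertices. Then $c(yY)=c_y$ and $c(y'Y)=c_{w_{4j+h}}$. By Lemma 3.1, $c_y$ controls $yy'$. □

We use ladders to classify other vertices. Let $W$ be a ladder with $|W|\ge2k$, and let $T$ be disjoint from $W$ with $1\le|T|\le k$. Let $Z$ range over the $(k-|T|)$-subsets of $W$.

* $T$ is *high* if all edges $TZ$ have the same color $h(T)$, and $h(T)\notin\{c_w:w\in W\}$.
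* $T$ is *low* if $|T|<k$ and $c(TZ)=c_{\min Z}$ for all $Z$.

We say that $W$ is *settled for $U$* if it is disjoint from $U$ and

1. every $T\subseteq U$ with $1\le |T|\le k$ is high or low, and
2. for $t\in U$ and $y\in W$, the pair $ty$ is controlled by $h(t)$ if $t$ is high, and by $c_y$ if $t$ is low.

These properties, and the values $h(T)$, are inherited by subladders of size at least $2k$.

**Lemma 3.3** *Fix $r$ and $R\ge2k$. If a ladder is sufficiently large, then for every $U$ with $|U|\le r$ it has a subladder of size $R$ that is settled for $U$.*

**Proof.** Remove $U$ from the ladder. Treat the sets $T\subseteq U$ with $1\le|T|<k$ in turn. Put $j=k-|T|$ and apply Theorem 2.3 to $Z\mapsto c(TZ)$, obtaining a subladder $W_1$ and an index set $I$. If $I=\emptyset$, this coloring is constant.

Otherwise take $i\in I$. Keep every third vertex of $W_1$, so that each kept vertex is followed by two discarded ones. For a set $Z=\{z_1<\dots<z_j\}$ of kept vertices, let $y',y''$ be the two vertices following $y=z_i$. The edge $TZ$ and the two edges obtained by replacing $y$ with $y'$ or $y''$ have three distinct colors. Since $c_y$ controls $yy'$ and $yy''$, we get $c(TZ)=c_{z_i}$.

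Now take kept vertices $z_1<\dots<z_{j+1}$. The edges $Tz_1\cdots z_j$ and $Tz_2\cdots z_{j+1}$ have colors $c_{z_i}$ and $c_{z_{i+1}}$. Since $c_{z_1}$ controls $z_1z_{j+1}$, we have $i=1$. Thus $T$ is low.

After all these sets have been treated, delete each $w$ for which $c_w$ is one of the constant colors found above or the color of an edge inside $U$. This removes at most $2^r$ vertices and ensures condition 1.

Finally, let $y$ be outside the first three and the last $2k$ vertices of the current ladder. If $t$ is high, choose three $(k-1)$-sets $Z$ in the ladder that avoid $y$ and have distinct minima before $y$. Then $\{c(tZ),c(yZ)\}=\{h(t),c_{\min Z}\}$. If $t$ is low, choose three with distinct minima after $y$. Then $\{c(tZ),c(yZ)\}=\{c_{\min Z},c_y\}$. By Lemma 3.1, these vertices $y$ form a ladder satisfying condition 2. □

**Lemma 3.4** *Suppose that $W$ is settled for $U$ and that the colors $h(t)$ of the high vertices $t\in U$ are distinct. Then the high vertices can be linearly ordered so that the following holds. If $T\subseteq U$, $|T|\le k$, and $T$ contains a high vertex, then $T$ is high and $h(T)=h(t)$ for the first high vertex $t$ of $T$.*

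**Proof.** Let $t\in T$, where $2\le|T|\le k$ and $T-t$ is high. Choose $Z\subseteq W$ of size $k-|T|$, and $y\in W$ after all vertices of $Z$. Compare $c(TZ)$ with $c((T-t)yZ)=h(T-t)$.

If $t$ is low, then $c_y$ controls $ty$ and neither of these colors is $c_y$, so they are equal. If $t$ is high and $h(t)\ne h(T-t)$, then $c(TZ)\in\{h(t),h(T-t)\}$. In both cases $T$ is not low. So $T$ is high, and
$$h(T)=h(T-t),\quad\text{or}\quad t\text{ is high and }h(T)=h(t).\tag{1}$$

By induction on $|T|$, every $T$ containing a high vertex is high, with $h(T)=h(t_0)$ for a unique high vertex $t_0\in T$. Indeed, delete a vertex $t$ so that a high vertex remains. If $t$ is high, the induction hypothesis gives $h(T-t)\ne h(t)$, so (1) applies. Call $t_0$ the *winner* of $T$.

For $t\in T-t_0$, (1) shows that $t_0$ also wins $T-t$. Hence $t_0$ wins every pair in $T$ that contains it. The winners of pairs define a tournament on the high vertices. As $k\ge3$, every triple has a winner, so this tournament has no cyclic triangle. It is the required order. □

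### 3.2 Monochromatic stars

A *peak* of a ladder is a pair $(t,\gamma)$ such that, on some subladder settled for $\{t\}$, the vertex $t$ is high and $h(t)=\gamma$.

**Lemma 3.5** *There is $R_0=R_0(k)$ with the following property. Let $W$ be a ladder of size $R_0$ in which peaks with the same color have the same vertex. Then some star is monochromatic.*

**Proof.** Let $w=\min W$. The ladder $W-w$ shows that $(w,c_w)$ is a peak. Choose a peak $(v,\alpha)$ maximizing the number of edges of color $\alpha$ that contain $v$. This number is positive. Suppose that some edge $e\ni v$ has $c(e)\ne\alpha$.

Put $U=e\cup\{w\}$. By Lemma 3.3, choose a subladder $W_1$ of $W-w$ settled for $U$. For large $R_0$, we can make $W_1$ so large that, for every edge $f$, it has a subladder settled for $U\cup f$. On all these ladders high vertices give peaks, so Lemma 3.4 applies. The order of two high vertices is determined by the value of $h$ on their pair, and is therefore unchanged on subladders.

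The vertex $w$ is high. Let $t$ be the first high vertex of $U$, and put $\beta=h(t)$. If $\beta=\alpha$, then $t=v$, and Lemma 3.4 gives $c(e)=\alpha$. Hence $\beta\ne\alpha$.

Let $f\ni v$ have color $\alpha$, and pass to a subladder settled for $U\cup f$. If $f$ has a high vertex, its first high vertex has $h$-value $\alpha$, and so is $v$. In that case $t\ne v$, and $t$ precedes $v$. Thus, in either case, $t\notin f$ and $t$ is the first high vertex of $(f-v)t$. This edge has color $\beta$.

We have injected the $\alpha$-edges at $v$ into the $\beta$-edges at $t$ that avoid $v$. By Lemma 3.4, the edges $tvZ$ with $Z\subseteq W_1$ also have color $\beta$. So the peak $(t,\beta)$ contradicts the choice of $(v,\alpha)$. □

**Theorem 3.6** *Let $k\ge3$ and $0<\varepsilon<1$, let $n$ be sufficiently large in terms of $k$ and $\varepsilon$, and put $N=\binom{n-1}{k-1}$. Suppose that a coloring of the $k$-subsets of an $n$-set has no rainbow square and uses each color at most $(2-\varepsilon)N$ times. Then some star is monochromatic.*

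**Proof.** Put $\eta=\varepsilon/5$. Call $v$ *heavy* if at least $(1-\eta)N$ edges of its star have one color, denoted by $m_v$. Two vertices lie together in $o(N)$ edges, and $2-4\eta>2-\varepsilon$. Hence

$(*)$ two distinct vertices cannot each lie in $(1-2\eta-o(1))N$ edges of the same color.

Fix $R$ so large that every generic $R$-set contains a ladder of size $R_0$, and that $R(1-\eta)^{q-1}\le1/4$, where $q=\lfloor (R-1)/(k-1)\rfloor$.

Sample $R$ vertices independently and uniformly from a set $B\subseteq V$ with $|B|\ge n/(2R)$. Each color is used $O(n^{k-1})$ times, whereas $B$ contains $\Omega(n^k)$ edges. So with probability $1-o(1)$ the sample is a generic $R$-set.

First take $B=V$, and restrict $c$ to a generic sample. It contains a ladder of size $R_0$. Peaks $(t,\gamma)$ and $(t',\gamma)$ with $t\ne t'$ would give disjoint edges $tZ$ and $t'Z'$ of color $\gamma$, because settled ladders have size at least $2k$. By Lemma 3.5, some vertex has a monochromatic star within the sample.

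Conditional on a given sampled vertex not being heavy, it has this property with probability at most $(1-\eta)^{q-1}$. To see this, form $q$ disjoint $(k-1)$-tuples from the other sample points; all must give the same color with that vertex. Hence the sample contains a heavy vertex with probability at least $3/4-o(1)$. So there are at least $n/(2R)$ heavy vertices.

Now let $B$ be the set of heavy vertices. We obtain a ladder $W$ of size $R_0$, for the coloring on all of $V$, whose vertices are heavy. By $(*)$, the colors $m_y$ ($y\in W$) are distinct.

Let $(t,\gamma)$ be a peak of $W$. There are $y,y'\in W$ such that $\gamma$ controls $ty$ and $ty'$, and $m_y,m_{y'},\gamma$ are distinct. At least $(1-2\eta-o(1))N$ sets $Y$ avoid $t,y,y'$ and satisfy $c(yY)=m_y$ and $c(y'Y)=m_{y'}$. For each of them,
$$c(tY)\in\{m_y,\gamma\}\cap\{m_{y'},\gamma\}=\{\gamma\}.$$
By $(*)$, peaks with the same color have the same vertex. Lemma 3.5 completes the proof. □

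Note that $2-\varepsilon$ cannot be replaced by $2$. Give one color to the edges containing exactly one of the vertices $1,2$, give another to those containing both, and color the others by their least vertex. Over $\mathbb Q$ the classes are the differences of a chain of flats, so there is no rainbow square. Every class has fewer than $2N$ edges, and no star is monochromatic.

### 3.3 The extremal matrices

**Theorem 3.7** *For every $k\ge3$ there is $\chi_0$ with the following property. For every integer $\chi\ge\chi_0$ there is a 0-1 matrix with $k$ ones per column whose matroid $M$, over any field of characteristic not dividing $k$ (including characteristic zero), satisfies*
$$\chi(M)=\chi\qquad\text{and}\qquad\sigma(M)=k\chi.$$

**Proof.** Fix $n>k$, coprime to $k$, for which Theorem 3.6 holds with $\varepsilon=1/2$. Since $nN=k\binom nk$, the number $N/k$ is an integer. Identify the edges on $V=\mathbb Z_n$ with their incidence vectors.

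The $n$ cyclic intervals of length $k$ form a basis $B$. Indeed, a vector $y$ orthogonal to all of them satisfies $y_i=y_{i+k}$. It is therefore constant, and $ky_i=0$ gives $y=0$.

For any set $X$ of edges, the image of $B$ under a random permutation of $V$ contains on average $k|X|/N$ members of $X$. Hence $\rho(X)\ge k|X|/N$. By Theorem 2.1, the set of all edges is covered by $N/k$ independent sets.

Put $\chi_0=2N/k$, and write $\chi=mN/k+r$ with $m\ge2$ and $0\le r<N/k$. Take as columns $m$ copies of every edge and $r$ further copies of $B$. These $\chi n$ columns have rank $n$ and are covered by $\chi$ independent sets, so $\chi(M)=\chi$. Every row has weight $mN+rk=k\chi$.

Suppose that a valid coloring has size less than $k\chi$. Equal columns receive equal colors, so it induces a coloring of the edges with no rainbow square. Each color is used on fewer than $k\chi/m<3N/2$ edges. By Theorem 3.6 some star is monochromatic. Its $k\chi$ columns lie in one class, a contradiction. The reverse inequality is Theorem 2.2. □

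## 4 Small covering numbers

The number $\chi_0$ above is of Ramsey size. In this section we give a different construction whose error term is uniform in $k$. Fix a field $\mathbb F$ and integers $k\ge2$ and $\chi\ge3$, and put $D=k(\chi-1)$. Asymptotic notation refers to $n\to\infty$.

### 4.1 A random matrix

Let $\pi_{ij}$ ($1\le i\le\chi-1$, $1\le j\le k$) be independent uniform permutations of $V=\{1,\dots,n\}$, with permutation matrices $P_{ij}$. Put $A_i=\sum_jP_{ij}$. Let $G$ be the bipartite multigraph that joins column $y$ of $A_i$ to the vertices $\pi_{i1}(y),\dots,\pi_{ik}(y)$. It has $\chi n$ nodes, and every vertex of $V$ has degree $D$. The next two lemmas use standard first moment and concentration estimates.

**Lemma 4.1** *There is a constant $\delta>0$ such that the following hold with probability $1-o(1)$.*

1. *Every set of $r$ nodes, $1\le r\le\delta n$, spans fewer than $8r/7$ edges of $G$.*
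2. *One can delete $o(n)$ columns so that $G$ has no cycle of length at most $g=(\ln n)^{2/3}$, and the remaining columns of each $A_i$ are 0-1 vectors independent over $\mathbb F$.*

**Proof.** Fix $r\le n/2$ nodes, and reveal the at most $kr$ edges at the columns among them. Each ends in the fixed set with conditional probability at most $2r/n$. So, for $\theta\ge1$, the expected number of $r$-sets spanning at least $\theta r$ edges is at most
$$(e\chi n/r)^r\,2^{kr}\,(2r/n)^{\theta r}=\bigl(C(2r/n)^{\theta-1}\bigr)^r,\qquad C=2^{k+1}e\chi.$$
For $\theta=8/7$ and $C(2\delta)^{1/7}\le1/2$, the sum over $r\le\delta n$ is $o(1)$. This proves part 1. Taking $\theta=1$ shows that the expected number of columns on cycles of length at most $g$, including double edges, is $n^{o(1)}$. Delete these columns.

Let $p$ be the characteristic of $\mathbb F$, or $2$ if the characteristic is zero. For $x\in GF(p)^n$, the vector $P_{i1}x$ is uniform on the orbit $O(x)$ of $x$ under coordinate permutations. Conditioning on the other permutations gives $\Pr[A_ix=0]\le1/|O(x)|$. Thus the expected size of the kernel of $A_i$ is at most the number of orbits, which is at most $(n+1)^p$.

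By Markov's inequality, with probability $1-o(1)$ every $A_i$ has nullity $O(\ln n)$. Deleting $O(\ln n)$ further columns makes each block independent over $GF(p)$, and hence over $\mathbb F$. □

**Lemma 4.2** *The following hold with probability $1-o(1)$, before any columns are deleted.*

1. *Put $\lambda=k\sqrt\chi$ and $u=\lfloor n/\lambda\rfloor$. Every $u$-subset of $V$ is adjacent to at least $(D-0.86\lambda-1-\ln\lambda)u$ columns.*
2. *Suppose $\chi=3$ and $k$ exceeds a suitable absolute constant, and put $u=\lfloor2n/k\rfloor$. Every $u$-subset of $V$ is adjacent to at least $1.7n$ columns.*

**Proof.** Fix a $u$-set $U$. Reveal the $Du$ values $\pi_{ij}^{-1}(v)$, $v\in U$, in lexicographic order of $(i,j,v)$.

For part 1, let $X$ count the steps that reach a column already seen. A step with index $j$ does so with conditional probability at most $(j-1)u/(n-u)$. Since $ku\le n$, these bounds sum to
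$$\frac{Du(k-1)u}{2(n-u)}\le\frac{Du\cdot ku}{2n}\le\frac{\lambda u}{2}.$$
Hence $\mathbb E\,e^X\le\exp((e-1)\lambda u/2)$. There are at most $\exp((1+\ln\lambda+o(1))u)$ choices of $U$, and $(e-1)/2<0.86$. Markov's inequality and a union bound give part 1.

For part 2, the expected number of adjacent columns is
$$2n\bigl(1-(1-u/n)^k\bigr)\ge 2n(1-e^{-2}-o(1))>1.72n.$$
The exposure martingale has at most $4n$ steps. Its differences are at most $1$, since interchanging two possible outcomes of a step changes $\pi_{ij}^{-1}(U)$ in at most one element. By Azuma's inequality, $U$ fails with probability at most $e^{-n/20000}$. There are at most $\exp((2n/k)\ln(ek/2))$ choices of $U$, so a union bound suffices for large $k$. □

### 4.2 Closed walks

The following lemma will produce a rainbow dependent set.

**Lemma 4.3** *Fix positive integers $\Delta,K$ and a real number $0<\beta<1$. Put $b=\lceil\sqrt{\ln n}\,\rceil$ and $\ell=2\Delta b$. Let $\Gamma$ be a nonempty digraph on at most $n$ nodes, equipped with a symmetric relation called clashing. Suppose that*

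1. *each node has at most $\Delta$ in-neighbors and clashes with at most $K$ nodes, and*
2. *every set $X$ of at most $\beta n$ nodes has at least $2|X|$ out-neighbors (which may lie in $X$).*

*For large $n$, there is a closed directed walk of even length greater than $2\ell$ in which no two positions at cyclic distance at least $\ell$ carry clashing nodes.*

**Proof.** Let $L$ be the largest even integer with $2^L\le\beta n$. Then $2^L>\beta n/4$ and $L>\ell$.

For each node $v$, repeated use of Hall's theorem gives a complete binary tree of depth $L$, labeled by nodes of $\Gamma$, with the following properties. The root is $v$, children are out-neighbors of their parent, and the labels within each level are distinct. Let $\Lambda(v)$ be the set of the $2^L$ leaf labels. Each $z\in\Lambda(v)$ determines a walk $P(v,z)$ of length $L$.

Start at any node, descend its tree by independent fair choices, and repeat from the leaf reached. Call the resulting walk $w_0,w_1,\dots$. We claim that for $j-i\ge\ell$ and every node $z$,
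$$\Pr[w_j=z\mid w_0,\dots,w_i]\le2^{-b}.\tag{2}$$

Write $j=rL+q$ with $1\le q\le L$. If $q\ge b$, the last $b$ steps lie in one tree and occur after time $i$, which gives (2). If $q<b$, the $\ell-b$ steps ending at time $j-q$ lie in one tree and occur after time $i$. At most $\Delta^b$ nodes reach $z$ in exactly $q$ steps. So the probability is at most $\Delta^b2^{b-\ell}\le2^{-b}$.

By (2), a walk through a bounded number of trees has a clash between positions at least $\ell$ apart with probability $O(L^2K2^{-b})=o(1)$.

Fix $R$ with $3R(1-\beta/4)^R<1/2$. Sample three groups of $R$ nodes, independently and uniformly; sample points are distinguished by their indices. Call a sequence $z_0,\dots,z_m$ of distinct sample points *linked* if $z_{i+1}\in\Lambda(z_i)$ for all $i$. Its walk is the concatenation of the walks $P(z_i,z_{i+1})$.

All the sets $\Lambda(v)$ have the same size. Therefore, for a fixed sequence of indices, conditional on $z_0$ and on being linked, this walk has the distribution considered above. There are boundedly many sequences of indices. So with probability $1-o(1)$, no linked sequence has a clash at distance at least $\ell$.

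With probability greater than $1/2$, every sample point $z$ has a point of $\Lambda(z)$ in the cyclically next group. Fix a sample with both properties. Following these links gives a cycle of $m\ge3$ distinct sample points, and hence a closed walk of even length $mL$.

Any two positions lie on at most two of the $m$ segments. Omitting a third segment leaves the walk of a linked sequence that contains both positions, at a distance no smaller than their cyclic distance. The lemma follows. □

### 4.3 The lower bound

Fix an outcome as in Lemmas 4.1 and 4.2, and make the deletions of Lemma 4.1. Let $M$ be the matroid over $\mathbb F$ on the remaining columns together with the $n$ unit vectors. The matrix is $k$-sparse, and $\chi(M)\le\chi$. We identify each vertex with its unit vector. The word *column* refers to the other elements, each viewed also as a $k$-subset of $V$.

**Lemma 4.4** *Let $n$ be large, and suppose that $M$ has a valid coloring of size $s\le k\chi$. Then for every $u\le n$, some $u$-subset of $V$ meets at most $(s+2)u+n$ columns.*

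**Proof.** Put $\Delta=kD$, and define $\ell$ as in Lemma 4.3. For large $n$, both $4\ell$ and $s^2\ell$ are less than $g$.

*Separating equal colors.* Let $C\ne\emptyset$ be the set of vertices of one color. Two vertices are joined by at most one path of length at most $2\ell$ in $G$. The union of these paths over all pairs in $C$ has at most $s^2\ell$ edges, so it is a forest.

While two vertices of $C$ are connected in this forest, discard a column on the path between them. Each step increases the number of components meeting $C$, so there are fewer than $|C|$ steps. Doing this for all colors discards at most $n$ columns. In the resulting graph $G'$, distinct vertices at distance at most $2\ell$ have distinct colors.

A column $x$ of $G'$ and its $k$ vertices form a dependent set. Hence $x$ has the color of exactly one of its vertices. Call this vertex the *owner* $o(x)$. Each vertex owns at most $s-1$ columns.

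*Removing vertices.* Start with $Q=V$. An *exit* of $v\in Q$ is a column $x\ni v$ of $G'$ with $o(x)\in Q-v$. As long as possible, remove from $Q$ a vertex with at most three exits.

Suppose that $Q$ becomes empty, and let $U$ consist of the first $u$ vertices removed. Charge each column of $G'$ meeting $U$ to its first removed vertex $v$. The column is either owned by $v$ or is an exit of $v$ when $v$ is removed. So each vertex is charged at most $s+2$ times. Adding the discarded columns gives the lemma.

It remains to exclude the case where the process stops with $Q\ne\emptyset$. For every $v\in Q$, choose four exits $x$ and draw arcs $v\to o(x)$ labeled by $x$. Call this digraph $\Gamma$. Each node has at most $\Delta$ in-neighbors.

*Finding a closed walk.* Suppose that a nonempty set $X\subseteq Q$ with $|X|\le\delta n/7$ has fewer than $2|X|$ out-neighbors. Let $Y$ be the set of chosen exits of its vertices, so $|Y|\le4|X|$. Then $X$, its out-neighbors and $Y$ comprise at most $3|X|+|Y|\le\delta n$ nodes of $G$. They span at least
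$$4|X|+|Y|\ge\tfrac87(3|X|+|Y|)$$
edges, contrary to Lemma 4.1.

Say that $w,w'\in Q$ clash if some vertex within distance $2$ of $w$ in $G$ has the same color as some vertex within distance $2$ of $w'$. These two vertices may coincide. Each node clashes with at most $\Delta^2k\chi$ nodes. Lemma 4.3, with $\beta=\delta/7$, gives a closed walk
$$w_0\xrightarrow{x_0}w_1\xrightarrow{x_1}\cdots\xrightarrow{x_{m-1}}w_m=w_0$$
of even length $m>2\ell$, where $o(x_i)=w_{i+1}$. Indices are taken modulo $m$.

*Obtaining a contradiction.* We have $w_i\ne w_{i+1}$, so consecutive columns have different owners. Hence $w_0,x_0,w_1,x_1,\dots$ is a non-backtracking walk in $G'$.

If $i,j$ are at cyclic distance at least $\ell$, then $w_i$ and $w_j$ do not clash. So $x_i$ and $x_j$ are disjoint, and no color occurs on vertices of both. If the cyclic distance is less than $\ell$, then distinct vertices of $x_i\cup x_j$ are within distance $2\ell$ in $G'$, and again have distinct colors. In this second case, for $i\ne j$, the absence of short cycles shows that $x_i$ and $x_j$ meet only if they are consecutive, and then only in the walk vertex between them.

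Thus all vertices of $\bigcup_i x_i$ have distinct colors, the $w_i$ are distinct, and $w_i$ lies in $x_{i-1}$ and $x_i$ and in no other $x_j$. Let $Z$ be the set of vertices of $\bigcup_i x_i$ other than the $w_i$. Since $x_i$ has the color of $w_{i+1}$, the set $\{x_0,\dots,x_{m-1}\}\cup Z$ is rainbow. Since $m$ is even, the vector $\sum_i(-1)^ix_i$ is supported on $Z$. So this rainbow set is dependent, a contradiction. □

**Theorem 4.5** *Let $\mathbb F$ be any field.*

1. *For all integers $k\ge2$ and $\chi\ge10$, there is a $k$-sparse 0-1 matrix whose matroid $M$ over $\mathbb F$ satisfies $\chi(M)\le\chi$ and $\sigma(M)\ge k(\chi-3\sqrt\chi)$.*
2. *For every $k$ exceeding an absolute constant, there is such a matrix with $\chi(M)\le3$ and $\sigma(M)\ge k/3$.*

**Proof.** Take $M$ as above, with $n$ large, and put $s=\sigma(M)$. By Theorem 2.2, $s\le k\chi$. We compare Lemmas 4.2 and 4.4, allowing for the $o(n)$ columns deleted in Lemma 4.1.

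In part 1, with $\lambda=k\sqrt\chi$, we get
$$s\ge k\chi-k-1.86\lambda-3-\ln\lambda-o(1).$$
Here $k\le\lambda/3$, and $3+\ln\lambda\le0.8\lambda$ because $\lambda\ge6$. As $1/3+1.86+0.8<3$, we have $s\ge k\chi-3\lambda$.

In part 2, we get $(s+2)\cdot2n/k\ge(0.7-o(1))n$. Hence $s\ge0.35k-3$, which is at least $k/3$ for large $k$. □

## 5 Applications

### 5.1 Linear matroid

Theorems 2.2 and 4.5 determine the best ratio over each field.

**Corollary 5.1** *For every field and every $k\ge2$, the supremum of $\sigma(M)/\chi(M)$ over the matroids of $k$-sparse matrices is $k$.*

By Theorem 3.7, the supremum is attained when $k\ge3$ and the characteristic does not divide $k$. Some condition on the field is needed for this. Over $GF(2)$ with $k$ even, we always have $\sigma(M)\le k\chi(M)-1$.

To see this, consider a step of FMA with $m$ columns, $r$ nonzero rows and rank $r'\le r$. The chosen row has weight at most $km/r\le km/r'\le k\chi(M)$. Equality requires that every column have weight $k$ and that $r=r'$. But if every column has even weight, the rows sum to zero, so $r'<r$.

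### 5.2 Transversal matroid

A *reduction* of $M$ is a matroid on the same ground set whose independent sets are all independent in $M$. One might try to improve FMA by covering a transversal reduction, or a gammoid reduction, in place of a partition matroid.

Bérczi, Schwarcz and Yamaguchi [3] proved that $\sigma(M')=\chi(M')$ for every transversal matroid $M'$. They also proved that $\sigma(M')\le2\chi(M')-2$ for every gammoid with $\chi(M')\ge2$.

**Corollary 5.2** *Let $M$ be a matroid from Theorem 3.7. Every transversal reduction of $M$ has covering number at least $k\chi(M)$. Every gammoid reduction has covering number at least $k\chi(M)/2+1$.*

**Proof.** A valid coloring of a reduction $M'$ is valid for $M$, so $\sigma(M')\ge k\chi(M)$. Apply the two results of [3]. □
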